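# A Short Proof of the Sample-Size Bound for One-sided Classification Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon showed that "Minimum One-sided Disagreement" PAC-learns every class of finite VC-dimension under one-sided classification noise, from a number of examples that is optimal up to a logarithmic factor. His proof combines three uniform convergence theorems. We give a self-contained proof that needs none of them, nor any concentration inequality. It averages a single weighted count of hypotheses in two different orders. The proof yields small explicit constants and covers semi-random noise without change.

## 1 Introduction

Random classification noise was added to the PAC model (Valiant 1984) by (Angluin and Laird 1988). In its *one-sided* form, a negative example receives the wrong label with probability $\eta<1$, while a positive example never does. This form is closely tied to learning from multiple-instance examples (Blum and Kalai 1998). The main theorem of (Simon 2012), Theorem 3.1 there, states that the strategy "Minimum One-sided Disagreement" learns a class of VC-dimension $d$ from

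$$O\left(\frac{1}{\varepsilon(1-\eta)}\left(d\ln\frac{1}{\varepsilon(1-\eta)}+\ln\frac1\delta\right)\right) \tag{1}$$

examples. That paper also contains an almost matching lower bound and fast implementations for special classes, which we do not revisit.

Simon's proof treats the two types of error separately. The $\varepsilon$-net theorem (Haussler and Welzl 1987; Blumer et al. 1989) bounds the probability of a false positive. A theorem of (Haussler 1992) turns this into a bound on the empirical frequency of false positives, which dominates that of false negatives. Another theorem of (Blumer et al. 1989) then leads back to the probability of a false negative. Each of these three theorems is itself proved by a double-sample argument with a tail estimate. A close relative of (1), for two independent samples of positive and unlabeled examples, is due to (Liu et al. 2002). Its recent proof by (Mansouri and Ben-David 2025) also proceeds in stages, combining the $\varepsilon$-net theorem with a separate lemma for the unlabeled sample.

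This note contributes the following:

- We prove (1) with one double-sample argument and no tail estimate. The two types of error are handled together: a fixed hypothesis with $k$ errors on the sample points, of whatever types, can compete with the target only with probability at most $\eta^{k/2}$. The only auxiliary result is Sauer's lemma, whose short proof is included.
- As a supplement, we show that the factor $1-\eta$ inside the logarithm in (1) can be dropped.

The individual techniques are not new. The second sample and the exchange of points between the two samples come from (Vapnik and Chervonenkis 1971). Exponential inequalities are averaged over a second sample by (Catoni 2007). Weighting the two samples unequally is a known route to fast rates; see (Zhivotovskiy and Hanneke 2016) and the realizable-case bound of (Steinke and Zakynthinou 2020). The estimate $\eta^{k/2}$ is the Bhattacharyya bound of coding theory, specialized to the Z-channel. Our Claim 1 is essentially Claim 4 of (Simon 2012). What we add is the observation that the noise itself supplies suitable weights, so that the symmetrization reduces to an exact identity.

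## 2 Definitions, Notations and Facts

We write $[m]=\{1,\dots,m\}$, use $\log$ for the binary logarithm, and set $0^0=1$. As is customary, all events and random variables under consideration are assumed to be measurable.

### Prerequisites from Combinatorics

A family of $\{0,1\}$-valued functions *shatters* a set $A$ if its restrictions to $A$ include all functions from $A$ to $\{0,1\}$. Its *VC-dimension* is the supremum of the sizes of the shattered sets. Vectors in $\{0,1\}^n$ are regarded as functions on $[n]$. We use Sauer's lemma in the following form.

**Lemma 2.1 (Sauer 1972)** *If $T\subseteq\{0,1\}^n$ shatters no set of size greater than $d$, then $|T|\le t^{-d}(1+t)^n$ for all $0<t\le1$.*

**Proof:** We use induction on $n$. If $n=0$ or $d=0$, then $|T|\le1$. Otherwise, let $T_1$ (resp. $T_2$) consist of the vectors in $\{0,1\}^{n-1}$ with at least one extension (resp. both extensions) in $T$. If $T_1$ shatters $A$, then so does $T$. If $T_2$ shatters $A$, then $T$ shatters $A\cup\{n\}$. Hence

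$$|T|=|T_1|+|T_2|\le\left(t^{-d}+t^{-(d-1)}\right)(1+t)^{n-1}=t^{-d}(1+t)^n.\qquad\bullet$$

### Prerequisites from Learning Theory

Fix a class $\mathcal C$ of functions from $X$ to $\{0,1\}$, a target $f\in\mathcal C$, a distribution $P$ on $X$, and a noise rate $0\le\eta<1$. The *error* of $h\in\mathcal C$ is $\mathrm{err}(h)=P\{h\ne f\}$.

To generate a sample $(x_1,b_1),\dots,(x_m,b_m)$, draw $x=(x_1,\dots,x_m)$ according to $P^m$ and *mark* each position $i\in[m]$ independently with probability $\eta$. An unmarked position gets the label $b_i=f(x_i)$. Under *one-sided classification noise*, a marked position gets the label $1$. In the *semi-random* variant, an adversary chooses its label from $\{f(x_i),1\}$.

A hypothesis $h\in\mathcal C$ is *feasible* if $h(x_i)\le b_i$ for all $i$. The target is always feasible. "Minimum One-sided Disagreement" returns a feasible $h$ that minimizes the number of disagreements $\sum_i(b_i-h(x_i))$, with ties broken arbitrarily. It *PAC-learns $\mathcal C$ from $m$ examples* if, for all $f$ and $P$, its output has error at most $\varepsilon$ with probability at least $1-\delta$.

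A position $i$ is a *false positive* of $h$ if $h(x_i)>f(x_i)$, and a *false negative* if $h(x_i)<f(x_i)$. The total number of positions of these two types is denoted $k_h(x)$. These notions refer to the target and do not depend on the marks.

## 3 Upper Bounds on the Sample Size

The following is Simon's theorem with explicit constants.

**Theorem 3.1** *Suppose that $\mathcal C$ has VC-dimension $d$ and that $0<\varepsilon,\delta<1$. Under one-sided classification noise of rate $\eta$, semi-random or not, "Minimum One-sided Disagreement" PAC-learns $\mathcal C$ from any number*

$$m\ge\frac{8}{\varepsilon(1-\eta)}\left(d\log\frac{8}{\varepsilon(1-\eta)}+\log\frac1\delta\right) \tag{2}$$

*of examples.*

**Proof:** Set $\gamma=(1-\eta)/2$ and $t=\gamma\varepsilon/4$. Call $h\in\mathcal C$ a *rival* if it has at least as many false positives as false negatives and all its false positives are marked. Let $B$ be the event that some rival has error greater than $\varepsilon$.

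Draw a second sequence $x'$ according to $P^m$, independently of $x$ and of the marks. Let $\mathcal C(x,x')\subseteq\mathcal C$ contain one representative for each labeling that $\mathcal C$ induces on the $2m$ points, and define

$$\Phi(x,x')=\sum_{h\in\mathcal C(x,x')}(1-\gamma)^{k_h(x)}(1+\gamma)^{k_h(x')}.$$

We will establish three claims.

**Claim 1:** The hypothesis returned by the strategy is a rival.

**Claim 2:** $\Pr[B]\cdot(1+\gamma\varepsilon)^m\le\mathbb E[\Phi]$.

**Claim 3:** $\mathbb E[\Phi]\le t^{-d}(1+t)^{2m}$.

The theorem follows from them at once. Since $t\le1/8$, we have $1+\gamma\varepsilon=1+4t\ge(1+t)^3$. Claims 2 and 3 therefore give, for every $m$,

$$\Pr[B]\le t^{-d}(1+t)^{-m}. \tag{3}$$

As $1+t\ge2^t$, the right-hand side is at most $t^{-d}2^{-tm}$, which is at most $\delta$ by (2). By Claim 1, the strategy succeeds unless $B$ occurs.

*Proof of Claim 1.* Let $h$ be the returned hypothesis. At a false positive $i$, feasibility forces $b_i=1\ne f(x_i)$, so $i$ is marked. Since $f$ is feasible too, the optimality of $h$ gives $\sum_ih(x_i)\ge\sum_if(x_i)$. Thus $h$ has at least as many false positives as false negatives.

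*Proof of Claim 2.* We average

$$W=\sum_{h\in\mathcal C(x,x')}\mathbf 1[h\text{ is a rival}]\cdot(1+\gamma)^{k_h(x')}$$

in two orders.

First fix $x$ and the marks such that $B$ occurs, and pick a rival $g$ with $\mathrm{err}(g)>\varepsilon$. For every $x'$, the representative of $g$ is a rival as well, so $W\ge(1+\gamma)^{k_g(x')}$. The last expression is a product of $m$ independent factors, each with mean $1+\gamma\,\mathrm{err}(g)$. Since $W$ is never negative, we get $\mathbb E[W]\ge\Pr[B]\cdot(1+\gamma\varepsilon)^m$.

Now fix $x$ and $x'$ instead, so that only the marks are random. A hypothesis $h$ with fewer than $k_h(x)/2$ false positives is never a rival. Any other $h$ is a rival only if all its false positives are marked. In both cases,

$$\Pr[h\text{ is a rival}\mid x,x']\le\eta^{k_h(x)/2}\le(1-\gamma)^{k_h(x)},$$

because $\sqrt\eta\le(1+\eta)/2=1-\gamma$. Hence $\mathbb E[W]\le\mathbb E[\Phi]$.

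*Proof of Claim 3.* Given $x$ and $x'$, let $T\subseteq\{0,1\}^{2m}$ be the set of error patterns $(e,e')$ of the hypotheses $h\in\mathcal C$, where $e_i=|h(x_i)-f(x_i)|$ and $e_i'=|h(x_i')-f(x_i')|$. Then

$$\Phi(x,x')=\sum_{(e,e')\in T}\ \prod_{i=1}^m(1-\gamma e_i)(1+\gamma e_i').$$

Exchanging $x_i$ with $x_i'$ exchanges $e_i$ with $e_i'$ in every pattern. The average of $\Phi$ over all $2^m$ combinations of such exchanges is therefore

$$\sum_{(e,e')\in T}\ \prod_{i=1}^m\frac{(1-\gamma e_i)(1+\gamma e_i')+(1-\gamma e_i')(1+\gamma e_i)}{2}=\sum_{(e,e')\in T}\ \prod_{i=1}^m\left(1-\gamma^2e_ie_i'\right)\le|T|.$$

The set $T$ arises from the labelings induced by $\mathcal C$ by complementing fixed coordinates, so its VC-dimension is at most $d$. By Lemma 2.1, $|T|\le t^{-d}(1+t)^{2m}$. The exchanges preserve the distribution of $(x,x')$, so the same bound holds for $\mathbb E[\Phi]$. $\bullet$

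The proof of (1) is now complete. Applying (3) to a random subsample sharpens the bound for noise rates close to $1$.

**Corollary 3.2** *Theorem 3.1 remains true if (2) is replaced by*

$$m\ge\frac{32}{\varepsilon(1-\eta)}\left(d\log\frac{32}{\varepsilon}+\log\frac2\delta\right).$$

**Proof:** For the analysis only, keep every unmarked position with $f(x_i)=0$, and keep each other position independently with probability $1-\eta$. All false positives and false negatives of a rival are positions of the second kind, and the false positives are at least as numerous. By symmetry, a given rival is thus still a rival on the subsample with probability at least $1/2$.

A positive instance is kept with probability $1-\eta$, and a negative one with probability $(1-\eta)(1+\eta)$. The size $N$ of the subsample is therefore binomial with success probability at least $1-\eta$. Given $N$, the kept instances are independent with a common distribution $P'\ge P/2$, and the negative ones are marked independently with probability $\eta'=\eta/(1+\eta)\le1/2$. Marks on positive instances play no role in the definition of a rival.

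Hence (3) applies to the subsample, with $P',\eta',\varepsilon/2,N$ in place of $P,\eta,\varepsilon,m$. The resulting value of $t$ is at least $\tau=\varepsilon/32$, and the bound (3) is decreasing in $t$. An error above $\varepsilon$ under $P$ implies an error above $\varepsilon/2$ under $P'$, so

$$\frac12\Pr[B]\le\tau^{-d}\,\mathbb E\left[(1+\tau)^{-N}\right]\le\tau^{-d}\left(1-\frac{(1-\eta)\tau}{1+\tau}\right)^m\le\tau^{-d}\,2^{-(1-\eta)\tau m}\le\frac\delta2 .$$

The third inequality uses $1/(1+\tau)\ge\ln2$. $\bullet$

## 4 Some Closing Remarks

**The noise-free case:** For $\eta=0$, the rivals are exactly the consistent hypotheses. Theorem 3.1 then becomes the classical bound of (Blumer et al. 1989) for consistent learners, up to constants. So the $\varepsilon$-net bound, which is one of the inputs to the original proof, comes out here as a special case.

**Two-sided noise:** Suppose that the labels at all marked positions are flipped, where $\eta<1/2$. Call $h$ a rival if at least half of the $k=k_h(x)$ positions where it differs from $f$ are marked. Then "Minimum Disagreement" returns a rival. For fixed $x$, a given $h$ is a rival with probability at most

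$$2^k\big(\eta(1-\eta)\big)^{k/2}=\big(1-(1-2\eta)^2\big)^{k/2}\le(1-\gamma)^k,\qquad\text{where }\gamma=\frac{(1-2\eta)^2}{2}.$$

The rest of the proof of Theorem 3.1 is unchanged. It gives (2) with $(1-2\eta)^2$ in place of $1-\eta$, which recovers a bound of the kind found in (Laird 1988).

## References

Angluin, D., and Laird, P. 1988. Learning from noisy examples. *Machine Learning* 2(4):343–370.

Blum, A., and Kalai, A. 1998. A note on learning from multiple-instance examples. *Machine Learning* 30(1):23–29.

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1989. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM* 36(4):929–965.

Catoni, O. 2007. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics. arXiv:0712.0248.

Haussler, D. 1992. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation* 100(1):78–150.

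Haussler, D., and Welzl, E. 1987. ε-nets and simplex range queries. *Discrete & Computational Geometry* 2:127–151.

Laird, P. 1988. *Learning from Good and Bad Data*. Boston: Kluwer Academic Publishers.

Liu, B.; Lee, W. S.; Yu, P. S.; and Li, X. 2002. Partially supervised classification of text documents. In *Proceedings of the 19th International Conference on Machine Learning*.

Mansouri, F., and Ben-David, S. 2025. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354.

Sauer, N. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13(1):145–147.

Simon, H. U. 2012. PAC-learning in the presence of one-sided classification noise. In *International Symposium on Artificial Intelligence and Mathematics*.

Steinke, T., and Zakynthinou, L. 2020. Reasoning about generalization via conditional mutual information. In *Proceedings of the 33rd Conference on Learning Theory*. arXiv:2001.09122.

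Valiant, L. G. 1984. A theory of the learnable. *Communications of the ACM* 27(11):1134–1142.

Vapnik, V. N., and Chervonenkis, A. Y. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications* 16(2):264–280.

Zhivotovskiy, N., and Hanneke, S. 2016. Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922.
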